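# Iterated halfspace depth ranks: spatial signs, an eigenvalue threshold and the Archimedes law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking univariate ranks changes nothing. We ask what happens, at the population level, when spatial signs weighted by halfspace-depth peripherality are ranked again and again. For angularly symmetric distributions in dimension $p\ge2$ with a density that is positive near the center, we give a necessary and sufficient condition for the iterates to converge to the unweighted signs. For elliptical distributions this condition is one inequality on the eigenvalues. It holds at effective rank at least $3$ and fails at effective rank at most $1+\pi/2$. In the plane it always fails. There, starting from any spherical distribution with a continuously distributed radius, the iterates converge to distribution-free signed ranks that follow the Archimedes law. No moments are assumed.

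## 1 Introduction

Let $X$ be a random vector in $\mathbb R^p$ with distribution $F$, centered at the origin. We work with two functions. The first is the *spatial sign* $S(x)=x/\|x\|$, with $S(0)=0$. The second is the *halfspace peripherality*

$$P(x;F)=1-2D(x;F),\qquad D(x;F)=\inf\{F(H): H \text{ a closed halfspace},\ x\in H\},$$

where $D$ is Tukey's depth [12]. Their product

$$\kappa(x;F)=P(x;F)S(x)$$

is one of the *signed-peripherality functions* that Majumdar and Chatterjee [10] use for robust inference on location and scatter. Multiplying $P$ by a positive constant would only rescale everything below.

When $p=1$ and $F$ is continuous and symmetric, $\kappa(X;F)$ is the Wilcoxon signed rank. It is uniform on $[-1,1]$, and a second application of $\kappa$ leaves it unchanged. For $p\ge2$ neither property holds in general. It is then natural to keep going:

$$X^{(0)}=X,\qquad X^{(k+1)}=\kappa(X^{(k)};F_k),\qquad F_k=\text{law of }X^{(k)}. \tag{1}$$

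Do these ranks of ranks settle down, and does the weighting survive?

Section 2 determines when the weights disappear, so that $X^{(k)}\to S(X)$. For angularly symmetric distributions with a density positive near the origin, this depends only on the law of the sign. Section 3 turns the criterion into an exact eigenvalue threshold for elliptical distributions. Section 4 contains the main result: for every bivariate spherical distribution with a continuously distributed radius, the weights survive and the iterates have the same limit law.

We know of no earlier study of (1). Existing distribution-free multivariate ranks are built directly, by ranking depths [9], by ranking Mahalanobis distances [6], or by transport to a reference law chosen in advance [3]. In (1) no reference law is supplied.

The closest result is due to Buja, Logan, Reeds and Shepp [2]. They maximize $\mathbb E\|X-X'\|$ over i.i.d. pairs with a given second moment. Up to scale, their maximizers are the three laws in Table 1 below. The stationarity condition of their problem involves spatial ranks rather than halfspace depth, and does not give convergence of (1). Following an entropy along repeated marginal transformations is an idea used in [11], for a different iteration and a different entropy.

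All our statements concern populations. For non-spherical distributions that fail the criterion, we do not identify a limit of (1). We also give no rate of convergence in the plane.

## 2 The iterated transformation

### 2.1 Formulation

Take $p\ge2$, and write $\sigma$ for the law of $S(X)$. We use the following conditions.

**(A1)** $F\{0\}=0$, and $\sigma$ is symmetric, has a density on the unit sphere and has full support.

**(A2)** $\mathbb P(\|X\|\le t,\ S(X)\in O)>0$ for every $t>0$ and every nonempty open subset $O$ of the sphere.

Both hold if $S(X)$ and $-S(X)$ have the same law and $F$ has a density that is positive near the origin.

**Proposition 2.1.** *Under (A1), $P(\cdot;F)$ takes values in $[0,1]$, is nondecreasing along rays from the origin, tends to $0$ at the origin and is positive $F$-almost everywhere. Consequently $S(X^{(k)})=S(X)$ almost surely, and every $F_k$ satisfies (A1). If $F$ also satisfies (A2), so does every $F_k$.*

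### 2.2 Convergence to the spatial sign

We may regard $\sigma$ as a distribution on $\mathbb R^p$ and compute peripherality with respect to it. The relevant condition is

**(S)** $P(x;\sigma)\ge\|x\|$ whenever $\|x\|\le1$.

**Theorem 2.2.** *Assume (A1). If (S) holds, then $X^{(k)}\to S(X)$ almost surely. If (S) fails and (A2) holds, then $X^{(k)}$ does not converge to $S(X)$ in probability.*

In low dimensions the condition is very restrictive.

**Corollary 2.3.** *Assume (A1). For $p=2$, condition (S) never holds. For $p=3$, it holds if and only if $\sigma$ is uniform.*

## 3 Elliptical distributions

### 3.1 An eigenvalue threshold

Let $X=R\Sigma^{1/2}U$, where $U$ is uniform on the sphere, $R>0$ is independent of $U$, and $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. Then (A1) holds, and (A2) holds when $0$ is in the support of $R$. With $Z_1,\dots,Z_p$ independent standard normal, define

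$$\theta(\Sigma)=\sqrt{\frac{2}{\pi\lambda_1}}\ \mathbb E\Big(\sum_{j=2}^p\lambda_jZ_j^2\Big)^{1/2}.$$

**Theorem 3.1.** *For an elliptical distribution, (S) holds if and only if $\theta(\Sigma)\ge1$. Hence $X^{(k)}\to S(X)$ almost surely when $\theta(\Sigma)\ge1$, and the converse is true when $0$ is in the support of $R$.*

The threshold is nearly determined by the effective rank $\mathrm{Tr}(\Sigma)/\lambda_1$.

**Corollary 3.2.** *We have $\theta(\Sigma)\ge1$ if $\mathrm{Tr}(\Sigma)/\lambda_1\ge3$, and $\theta(\Sigma)<1$ if $\mathrm{Tr}(\Sigma)/\lambda_1\le1+\pi/2$. Neither constant can be improved uniformly in $p$.*

### 3.2 Rates of convergence

Spherical distributions in $\mathbb R^3$ lie exactly on the threshold. For them convergence is slower, and its rate records the radial rank of the observation.

**Proposition 3.3.** *(a) If $F$ is elliptical with $p\ge4$ and $\theta(\Sigma)\ge1$, the convergence has order at least $(p-1)/2$. That is, for a constant $M$ depending only on $\Sigma$ and all $k\ge1$, almost surely*

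$$1-\|X^{(k+1)}\|\le M\,(1-\|X^{(k)}\|)^{(p-1)/2}.$$

*(b) If $F$ is spherical in $\mathbb R^3$ and $\|X\|$ has a continuous distribution function $G$, then almost surely*

$$(1-\|X^{(k)}\|)^{1/k}\to1-G(\|X\|).$$

## 4 The bivariate problem

### 4.1 The Archimedes limit

The *Archimedes law* is the planar projection of the uniform distribution on the unit sphere of $\mathbb R^3$; the name follows [1]. Its density is $(2\pi)^{-1}(1-\|x\|^2)^{-1/2}$ on the unit disc. By Archimedes' theorem each of its one-dimensional projections is uniform on $[-1,1]$, so $\kappa$ leaves it fixed.

Write $\kappa^{(k)}$ for the composite map with $X^{(k)}=\kappa^{(k)}(X)$.

**Theorem 4.1.** *Let $F$ be spherical in $\mathbb R^2$ with $F\{0\}=0$, and let $G$ be the distribution function of $\|X\|$. If $G$ is continuous, then*

$$\sup_{x\in\mathbb R^2}\Big\|\kappa^{(k)}(x)-\sqrt{G(\|x\|)\{2-G(\|x\|)\}}\ S(x)\Big\|\to0,$$

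*and $F_k$ converges weakly to the Archimedes law. If $G$ is not continuous, $F_k$ does not converge to that law.*

The radial distribution may be singular, have gaps, or have arbitrarily heavy tails.

### 4.2 A standardized version

At an elliptical distribution, Tyler's shape matrix [13] is proportional to $\Sigma$. Standardizing by it makes the distribution spherical. Theorems 3.1 and 4.1 and Corollary 3.2, together with the univariate case, then give the limit in every dimension.

**Corollary 4.2.** *Let $X=R\Sigma^{1/2}U$, where $R$ has a continuous distribution function $G$. The iteration (1) started from $\Sigma^{-1/2}X$ converges almost surely to $K_p(G(R))\,U$, with $K_p$ as in Table 1.*

| Dimension | Score $K_p(u)$ | Limit law |
|---|---|---|
| $p=1$ | $u$ | uniform on $[-1,1]$ |
| $p=2$ | $\sqrt{u(2-u)}$ | Archimedes |
| $p\ge3$ | $1$ | uniform on the sphere |

Table 1: Limits of standardized iterated ranks

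These limits are population signed ranks of the type used in [6], with a score function selected by the iteration.

## 5 Proofs

Call a closed halfspace *outer* if it does not contain the origin. An outer halfspace containing $y$ contains $ty$ for all $t\ge1$. Recall that depth is upper semicontinuous in $x$, and continuous when the distribution charges no hyperplane [4].

*Proof of Proposition 2.1.* Halfspaces whose boundary passes through $0$ have mass $1/2$. So $P(0;F)=0$, and for $x\neq0$,

$$P(x;F)=1-2\inf\{F(H): H\text{ outer},\ x\in\partial H\}. \tag{2}$$

This gives the range and the monotonicity. For $\|x\|\le t$ it also gives

$$P(x;F)\le2F\{\|y\|\le\sqrt t\}+2\sup_{\|u\|=1}\sigma\{v:|u^Tv|\le\sqrt t\}.$$

The right side tends to $0$ with $t$, because $F\{0\}=0$ and $\sigma$ has a density.

If $x\ne0$ and $P(x;F)=0$, the open slab $\{y:0<x^Ty<\|x\|^2\}$ contains no support point of $F$. Two such support points $x,y$ with $x^Ty>0$ therefore satisfy $x^Ty\ge\max(\|x\|^2,\|y\|^2)$, which forces $x=y$. So these support points form a countable set, and $F$ has no atoms. The remaining assertions follow by induction on $k$. □

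*Proof of Theorem 2.2.* **Sufficiency.** For $k\ge1$ we have $\|X^{(k)}\|\le1$, so $F_k(H)\le\sigma(H)$ for outer $H$. By (2),

$$P(x;F_k)\ge P(x;\sigma). \tag{3}$$

Under (S), the norms $\|X^{(k)}\|$ are thus nondecreasing for $k\ge1$. Hence $X^{(k)}$ has a nonzero limit $X^{(\infty)}$, with law $F_\infty$.

For outer $H$ we have $F_k(H)\le F_\infty(H)\le\sigma(H)$. Lower semicontinuity of $P$ gives

$$P(X^{(\infty)};F_\infty)\le\liminf_kP(X^{(k)};F_\infty)\le\lim_kP(X^{(k)};F_k)=\|X^{(\infty)}\|.$$

The closed set $\{y:P(y;F_\infty)\le\|y\|\}$ therefore contains the support $\mathcal X$ of $F_\infty$. Together with (S), this yields

$$P(y;F_\infty)=P(y;\sigma)=\|y\|,\qquad y\in\mathcal X. \tag{4}$$

Suppose $x\in\mathcal X$ and $0<\|x\|<1$. For $y\in\mathcal X$ near $x$, choose a halfspace $H_y=\{z:u_y^Tz\ge c_y\}$, with $\|u_y\|=1$ and $c_y=u_y^Ty$, that attains $D(y;\sigma)=(1-\|y\|)/2$. The slab $\{0\le u_y^Tz<c_y\}$ has $\sigma$-mass $\|y\|/2$, so $c_y$ is bounded away from $0$. So is $u_y^TS(y)-c_y=c_y(1/\|y\|-1)$. Hence there is an open ball $B$ around $x$, inside the punctured unit ball, with $S(z)\in H_y$ for all $z\in B$ and $y\in B\cap\mathcal X$.

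By (4), $F_\infty(H_y)\ge\sigma(H_y)=F_\infty\{z:S(z)\in H_y\}$. Within the unit ball, $z\in H_y$ implies $S(z)\in H_y$. It follows that the open set $B\setminus H_y$ is $F_\infty$-null, so $B\cap\mathcal X\subset H_y$.

For each $y\in B\cap\mathcal X$ we now have $y\in H_x$ and $x\in H_y$. Thus $D(y;\sigma)=D(x;\sigma)$, and $\|y\|=\|x\|$ by (4). Moreover $y\in\partial H_x$: otherwise moving that boundary to $y$ would strictly reduce the mass, as $\sigma$ has full support. So the signs of all points of $B\cap\mathcal X$ lie in one hyperplane. This gives $F_\infty(B)=0$, contradicting $x\in\mathcal X$. Therefore $\|X^{(\infty)}\|=1$ almost surely.

**Necessity.** Suppose $P(x_0;\sigma)<\|x_0\|=t\le1$. Then $0<t<1$, since $P(\cdot;\sigma)=1$ on the sphere. By continuity there are $\epsilon\in(0,1)$ and a neighborhood $O$ of $S(x_0)$ with

$$P\big(tv/(1-\epsilon);\sigma\big)\le t-2\epsilon,\qquad v\in O.$$

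If $H$ is outer, $\|y\|\ge1-\epsilon$ and $(1-\epsilon)S(y)\in H$, then $y\in H$. Hence

$$P(x;F_k)\le P\big(x/(1-\epsilon);\sigma\big)+2F_k\{\|y\|<1-\epsilon\}.$$

If $\|X^{(k)}\|\to1$ in probability, the last term is at most $2\epsilon$ for all $k\ge k_0$. From time $k_0$ on, the iterates then almost surely cannot leave $\{\|x\|\le t,\ S(x)\in O\}$. This set has positive $F_{k_0}$-mass by Proposition 2.1, a contradiction. □

*Proof of Corollary 2.3.* Let $g$ be the density of $\sigma$ relative to the uniform law, and let $v$ be a Lebesgue point of $g$. An outer halfspace with $tv$ on its boundary cuts off a cap that contains $v$ and has angular radius at least $\arccos t$. That cap contains a cap of radius exactly $\arccos t$ which also contains $v$. So, as $t\uparrow1$,

$$D(tv;\sigma)\ge(g(v)-o(1))\,a_p(t),\qquad a_2(t)=\frac{\arccos t}{\pi},\quad a_3(t)=\frac{1-t}2.$$

Condition (S) says that $D(tv;\sigma)\le(1-t)/2$. For $p=2$ it forces $g=0$ almost everywhere, which is impossible. For $p=3$ it forces $g\le1$, hence $g=1$. Conversely, the uniform law in $\mathbb R^3$ has $D(tv;\sigma)=a_3(t)$. □

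*Proof of Theorem 3.1.* Take $\Sigma$ diagonal with $\lambda_1=1$. Then $\sigma$ is the law of $S(\Sigma^{1/2}Z)$, where $Z=(Z_1,\dots,Z_p)^T$. Put $W=(\sum_{j\ge2}\lambda_jZ_j^2)^{1/2}$, and let $W_0\ge0$ be independent of $Z$ with $W_0^2\sim\chi^2_2$. Note that

$$\mathbb EW_0=\mathbb EW_0^{-1}=\sqrt{\pi/2},\qquad \theta=\mathbb EW/\mathbb EW_0.$$

We compare $W$ with $W_0$ by the cut argument of Karlin and Novikoff [7].

**Lemma 5.1.** *Let $h$ be nondecreasing on $[0,\infty)$ with a bounded continuous derivative. If $\theta\ge1$ and $h$ is concave, then $\mathbb Eh(W)\ge\mathbb Eh(W_0)$. If $\theta\le1$ and $h$ is convex, then $\mathbb Eh(W)\le\mathbb Eh(W_0)$.*

To prove this, let $f$ be the density of $W^2$, which is continuous on $(0,\infty)$. For $c<1/2$, the function $e^{cq}f(q)$ is proportional to the density of $\sum_{j\ge2}\lambda_j(1-2c\lambda_j)^{-1}Z_j^2$. A sum of independent gamma variables is self-decomposable, and every self-decomposable law is unimodal [14]. Letting $c\uparrow1/2$ shows that the likelihood ratio $2e^{q/2}f(q)$ is quasi-concave.

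The set where the density of $W$ exceeds that of $W_0$ is therefore an interval. The function $\Delta(w)=\mathbb P(W>w)-\mathbb P(W_0>w)$ vanishes at $0$ and $\infty$, so it is nonnegative before some $w_0\in[0,\infty]$ and nonpositive after it. Thus $\mathbb Eh(W)-\mathbb Eh(W_0)=\int h'\Delta$ is at least $h'(w_0)\int\Delta$ for concave $h$, and at most that for convex $h$. Since $\int\Delta=(\theta-1)\mathbb EW_0$, the lemma follows.

**The case $\theta\ge1$.** Fix a unit vector $u$ and $0<t<1$. Let $a_1\ge\dots\ge a_p$ be the eigenvalues of $A=\Sigma^{1/2}(uu^T-t^2I_p)\Sigma^{1/2}$. Since $A\preceq(1-t^2)\Sigma$, we have $a_1\le1-t^2$. Interlacing for a rank-one perturbation of $-t^2\Sigma$ gives $a_j\le-t^2\lambda_{p+2-j}$ for $j\ge2$. Therefore

$$P(tu;\sigma)\ge\mathbb P(Z^TAZ<0)\ge\mathbb P\big(\sqrt{1-t^2}\,|Z_1|<tW\big)\ge\mathbb P\big(\sqrt{1-t^2}\,|Z_1|<tW_0\big)=t.$$

The third inequality is Lemma 5.1, since the distribution function of $|Z_1|$ is concave. The equality is Archimedes' theorem. So (S) holds.

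**The case $\theta<1$.** By (2),

$$P(te_1;\sigma)=\sup_{u:\,u_1=1}\mathbb P\big(|u^T\Sigma^{1/2}Z|<t\|\Sigma^{1/2}Z\|\big).$$

For such a vector $u$, put $n=S(\Sigma^{1/2}u)$, $\zeta=n^TZ$ and $L=\|\Sigma^{1/2}(Z-\zeta n)\|$. Then $n_1=1/\|\Sigma^{1/2}u\|$, and $L$ is independent of $\zeta$. Since $\|\Sigma^{1/2}Z\|\le|\zeta|+L$, the event above implies $(1-t)|\zeta|<tn_1L$. Its probability is at most

$$\frac t{1-t}\sqrt{2/\pi}\ n_1\,\mathbb EL. \tag{5}$$

Set $b=1-n_1^2$. We have $n^T(I_p+s^2\Sigma)^{-1}n\le(1+bs^2)/(1+s^2)$, so

$$\mathbb Ee^{-s^2L^2/2}=\big\{\det(I_p+s^2\Sigma)\ n^T(I_p+s^2\Sigma)^{-1}n\big\}^{-1/2}\ge\mathbb Ee^{-s^2(W^2+bZ_1^2)/2}.$$

The identity

$$w=\sqrt{2/\pi}\int_0^\infty(1-e^{-s^2w^2/2})\,s^{-2}\,ds,\qquad w\ge0, \tag{6}$$

now gives $\mathbb EL\le\mathbb E(W^2+bZ_1^2)^{1/2}$. This is at most $\mathbb EW+\sqrt b$. By Lemma 5.1, it is also at most

$$\mathbb E(W_0^2+bZ_1^2)^{1/2}\le\mathbb EW_0+\tfrac b2\,\mathbb EW_0^{-1}=\sqrt{\pi/2}\,(1+b/2).$$

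Hence

$$\sqrt{2/\pi}\ n_1\,\mathbb EL\le\min\big\{\theta+\sqrt b,\ \sqrt{1-b}\,(1+b/2)\big\}.$$

The first entry is below $1$ at $b=0$, and the second is below $1$ for $0<b\le1$. By continuity the minimum is bounded by a constant less than $1$. So (5) gives $P(te_1;\sigma)<t$ for small $t$, and (S) fails. Theorem 2.2 gives the statements about convergence. □

*Proof of Corollary 3.2.* Again let $\lambda_1=1$. Since $1+\lambda_js^2\ge(1+s^2)^{\lambda_j}$, the condition $\mathrm{Tr}(\Sigma)\ge3$ gives $\mathbb Ee^{-s^2W^2/2}\le(1+s^2)^{-1}$. Then (6) gives $\mathbb EW\ge\mathbb EW_0$. The second claim follows from $(\mathbb EW)^2<\mathrm{Tr}(\Sigma)-1$.

For sharpness, every non-spherical $\Sigma$ with $p=3$ has $\theta<1$. On the other hand, $\lambda_2=\dots=\lambda_p=a/(p-1)$ gives $\theta\to\sqrt{2a/\pi}$ as $p\to\infty$. □

*Proof of Proposition 3.3.* (a) By (3), $1-\|X^{(k+1)}\|$ is at most twice the $\sigma$-mass of a cap of height $1-\|X^{(k)}\|$. The density of $\sigma$ is bounded, which gives the inequality.

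(b) Let $s_k(\xi)$ be the value of $\|\kappa^{(k)}\|$ at radius $G^{-1}(\xi)$. By Archimedes' theorem,

$$s_{k+1}(\xi)=\int_0^1\min\{1,s_k(\xi)/s_k(\eta)\}\,d\eta.$$

All $s_k$ are strictly increasing, because $s_0$ is. For $k\ge1$ and $0<\xi<\xi'<1$, the bound $s_k\le1$ gives

$$1-s_{k+1}(\xi)\le(1-\xi)(1-s_k(\xi)),\qquad s_{k+1}(\xi')-s_{k+1}(\xi)\ge(1-\xi')(s_k(\xi')-s_k(\xi)).$$

Therefore

$$(1-\xi')^{k-1}(s_1(\xi')-s_1(\xi))\le1-s_k(\xi)\le(1-\xi)^{k-1}.$$

Take $k$-th roots, let $k\to\infty$, and then let $\xi'\downarrow\xi$. □

*Proof of Theorem 4.1.* If $G$ has an atom, every $F_k$ with $k\ge1$ puts at least that mass on a centered circle in the unit disc. So does every weak limit, allowing radius zero. This proves the last assertion.

Now let $G$ be continuous. We construct an entropy that decreases at each step, and show that it is finite and continuous on the set of limit points of the iteration.

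**Step 1: reduction to monotone functions.** Let $(U_1,U_2,U_3)$ be uniform on the sphere of $\mathbb R^3$, and put $V=|U_1|$ and $Y=(U_1^2+U_2^2)^{1/2}$. Then $V$ is uniform on $(0,1)$, and $Y$ has distribution function $G_*(y)=1-\sqrt{1-y^2}$. The ratio $C=V/Y$ is the absolute cosine of a uniform angle, independent of $Y$. The density of $(V,Y)$ is

$$w(v,y)=\frac{2G_*'(y)}{\pi\sqrt{y^2-v^2}},\qquad0<v<y<1.$$

For a spherical law, $P(x;F)=\mathbb P(|X_1|\le\|x\|)$. Put $r_0=G^{-1}\circ G_*$, and let $r_k(v)$ be the value of $\|\kappa^{(k)}\|$ at radius $r_0(v)$. Then $r_{k+1}=Tr_k$, where

$$Tr(v)=\mathbb P\big(r(Y)C\le r(v)\big)=\frac2\pi\,\mathbb E\arcsin\min\{1,r(v)/r(Y)\}.$$

For positive nondecreasing $r$ and $a<b$,

$$Tr(b)-Tr(a)=\frac2\pi\int_a^1G_*'(y)\int_{r(a)}^{r(b\wedge y)}\frac{dt}{\sqrt{r(y)^2-t^2}}\,dy. \tag{7}$$

Since $G$ is continuous, $r_0$ is strictly increasing. By (7), so is every $r_k$.

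Let $\mathcal R$ be the set of nondecreasing functions on $(0,1)$ with $G_*\le r\le1$, extended by $r(1)=r(1-)=1$. It is compact in $L^1(0,1)$, and convergence in it means convergence at continuity points of the limit. We have $r_k\in\mathcal R$ for $k\ge1$. The map $T:\mathcal R\to\mathcal R$ fixes the identity, and it is continuous by dominated convergence. We will show that $r_k$ converges to the identity.

**Step 2: a random interval.** On $\{0<\alpha<1,\ \beta>\alpha\}$, consider the measure

$$\mu(d\alpha,d\beta)=\tfrac34\,c\,\alpha^{-1/4}(\beta-\alpha)^{-7/4}\,d\alpha\,d\beta,\qquad c^{-1}=B(\tfrac34,\tfrac14).$$

This is the measure behind the generalized arcsine law of renewal theory [5, Section XIV.3]. For every $\xi\in(0,1)$,

$$\mu\{\alpha<\xi<\beta\}=c\int_0^\xi\alpha^{-1/4}(\xi-\alpha)^{-3/4}\,d\alpha=1.$$

Associate with $(\alpha,\beta)$ the interval $I=[a,b]$, where $G_*(a)=\alpha$ and $G_*(b)=\beta\wedge1$. Every point of $(0,1)$ is covered by intervals of total $\mu$-mass $1$. We may therefore give $(I,V,Y)$ the probability law

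$$\mathbf 1\{v\in I\}\,w(v,y)\,\mu(dI)\,dv\,dy.$$

Write $h[I]=(h(b)-h(a))/(b-a)$ for the slope of a function $h$ over $I$. If $h$ is bounded and nondecreasing with $h(1)=h(1-)$, the covering property and Tonelli's theorem give

$$\mathbb E\,h[I]=\int(h(b)-h(a))\,\mu(dI)=h(1)-h(0+). \tag{8}$$

Finally, put $J=[a,b\wedge Y]$ and $N=\{Y<b\}$. Outside $N$ we have $J=I$.

**Lemma 5.2.** *For every nonnegative measurable function $\psi$ of an interval, $\mathbb E[\psi(J);N]\le2\,\mathbb E[\psi(I);N]$.*

To see this, put $\eta=G_*(y)$ and

$$\tau_\alpha(\eta)=\frac2\pi\arccos\frac ay=\frac2\pi\arctan\frac{\sqrt{(\eta-\alpha)(2-\alpha-\eta)}}a .$$

The argument $z$ of the arctangent increases with $\eta\in(\alpha,1)$, while $z^{-1}\arctan z$ and $z/\sqrt{\eta-\alpha}$ both decrease. So $\tau_\alpha(\eta)/\sqrt{\eta-\alpha}$ decreases, and

$$\int_\alpha^\beta\tau_\alpha(\eta)\,d\eta\ge\tfrac23(\beta-\alpha)\,\tau_\alpha(\beta),\qquad\alpha<\beta<1.$$

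Describe intervals by the $G_*$-values of their endpoints. On $N$, the densities of $J$ and $I$ at a point $(\alpha,\beta)$ with $\beta<1$ are, respectively,

$$c\,\alpha^{-1/4}(\beta-\alpha)^{-3/4}\tau_\alpha(\beta)\qquad\text{and}\qquad\tfrac34\,c\,\alpha^{-1/4}(\beta-\alpha)^{-7/4}\int_\alpha^\beta\tau_\alpha(\eta)\,d\eta.$$

The second is at least half the first. Since the right endpoint of $J$ is below $1$, this proves the lemma.

**Step 3: the entropy inequality.** Let $\phi(z)=z-1-\log z\ge0$. For $r\in\mathcal R$, define

$$\mathcal E(r)=-\mathbb E\log r[I]=\mathbb E\,\phi(r[I])+r(0+)\ge0,$$

where the equality uses (8). Let $r_J$ be the affine function agreeing with $r$ at the endpoints of $J$, and put

$$Q_\pm=\frac{r(Y)\pm r_J(V)}{Y\pm V}.$$

**Lemma 5.3.** *If $r\in\mathcal R$ is strictly increasing and $\mathcal E(r)<\infty$, then*

$$\mathcal E(Tr)\le\mathcal E(r)-\tfrac12\,\mathbb E\,\phi(Q_+).$$

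*The last expectation vanishes only when $r$ is the identity.*

Substituting $t=r_J(v)$ in (7) gives

$$(Tr)[I]=\mathbb E\big\{r[J]\,(Q_+Q_-)^{-1/2}\ \big|\ I\big\}. \tag{9}$$

We also need a linear identity. For fixed $I$ and $y$, and $v$ in the interior of $J$,

$$\frac{r[J]-\frac12(Q_++Q_-)}{\sqrt{y^2-v^2}}=\frac\partial{\partial v}\ \frac{r_J(v)-v\,r(y)/y}{\sqrt{y^2-v^2}}.$$

When $J=[a,y]$, the primitive on the right tends to $0$ as $v\uparrow y$. Integrate over $v\in J$, and then over $y\in(a,1)$ against $2G_*'(y)/\pi$. Since $\int_v^1w(v,y)\,dy=1$, we obtain

$$\mathbb E\big\{\tfrac12(Q_++Q_-)\mid I\big\}=\mathbb E\{r[J]\mid I\}-r[I]+m[I], \tag{10}$$

where $m(v)=\int_v^1(v/y)\,r(y)\,w(v,y)\,dy$ for $v<1$, and $m(1)=1$. These integrations are legitimate: $Q_\pm\ge0$, the boundary terms are integrable, and $\mathbb E\,r[J]\le2\,\mathbb E\,r[I]\le2$ by Lemma 5.2.

The density $w(v,\cdot)$ is that of $Y_v=\{v^2+(1-v^2)C^2\}^{1/2}$. Both $Y_v$ and $v/Y_v$ increase with $v$. So $m$ is nondecreasing, with $m(0+)=0$ and $m(1-)=1$. Applying (8) to $r$ and $m$ in (10) shows that $Q_\pm$ are integrable and that

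$$\mathbb E\big\{r[J]-\tfrac12(Q_++Q_-)\big\}=-r(0+). \tag{11}$$

Lemma 5.2 also gives $\mathbb E\,\phi(r[J])<\infty$. Apply Jensen's inequality to (9), write $\log z=z-1-\phi(z)$, and use (11):

$$\begin{aligned}-\mathcal E(Tr)&\ge\mathbb E\big\{\log r[J]-\tfrac12\log Q_--\tfrac12\log Q_+\big\}\\&=-r(0+)-\mathbb E\big\{\phi(r[J])-\tfrac12\phi(Q_-)\big\}+\tfrac12\,\mathbb E\,\phi(Q_+).\end{aligned}$$

On $N$ we have $Q_-=r[J]$, and outside $N$ we have $J=I$. So Lemma 5.2 gives

$$\mathbb E\big\{\phi(r[J])-\tfrac12\phi(Q_-)\big\}\le\tfrac12\,\mathbb E[\phi(r[J]);N]+\mathbb E[\phi(r[I]);N^c]\le\mathbb E\,\phi(r[I]).$$

This proves the inequality in Lemma 5.3.

If $Q_+=1$ almost surely, then $r(Y)-Y=V-r_I(V)$ outside $N$. Given $(I,V)$, the variable $Y$ has a positive density on $(b,1)$, and $b$ is arbitrarily small with positive probability. Hence $r(y)-y$ is almost everywhere constant. The constant is $0$ because $r(1-)=1$, which completes the proof of the lemma.

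**Step 4: regularity of limit points.** We have not assumed that any $\mathcal E(r_k)$ is finite, so we pass to limit points. Put $s_k=r_k\circ G_*^{-1}$, and take $k\ge1$ and $0<\alpha<\eta<\beta<1$. In (7), keep only those $y$ with $\eta<G_*(y)<\beta$. Since $\arccos z\ge\sqrt{2(1-z)}$ and $s_k\le1$,

$$s_{k+1}(\beta)-s_{k+1}(\alpha)\ge\tfrac12(\beta-\eta)\sqrt{s_k(\eta)-s_k(\alpha)}.$$

Let $\ell=\beta-\alpha$, $\beta_j=\alpha+\ell(1+2^{-j})/2$ and $d_j=s_{k-j}(\beta_j)-s_{k-j}(\alpha)$. Then $d_j\ge\ell\,2^{-j-3}\sqrt{d_{j+1}}$ for $0\le j\le k-2$. As $\sum_{j\ge0}(j+3)2^{-j}=8$, iteration yields

$$s_k(\beta)-s_k(\alpha)\ge2^{-8}\ell^2\,\{s_1(\alpha+\ell/2)-s_1(\alpha)\}^{2^{1-k}}.$$

The last factor tends to $1$, because $s_1$ is strictly increasing.

Let $\Omega$ be the set of limit points of $(r_k)$ in $\mathcal R$. Every $r\in\Omega$ thus satisfies

$$r(b)-r(a)\ge2^{-8}\{G_*(b)-G_*(a)\}^2,\qquad0<a<b\le1,$$

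first at continuity points and then everywhere by monotonicity. In particular, it is strictly increasing.

For the random interval we have $G_*(b)-G_*(a)\ge G_*(V)-\alpha$. The right side is $G_*(V)$ times a $\mathrm{Beta}(\frac14,\frac34)$ variable, and $G_*(V)\ge V^2/2$. So its logarithm is integrable. The variables $\log r[I]$, $r\in\Omega$, therefore have a common integrable lower bound. Their positive parts are uniformly integrable because $\mathbb E\,r[I]\le1$. Convergence in $\mathcal R$ implies almost sure convergence of $r[I]$, so $\mathcal E$ is finite and continuous on $\Omega$.

**Step 5: conclusion.** We finish with the invariance argument of LaSalle [8]. Since $T$ is continuous and $\mathcal R$ is compact, $\Omega$ is nonempty and compact, and $T\Omega=\Omega$. Let $r$ maximize $\mathcal E$ on $\Omega$, and write $r=T\tilde r$ with $\tilde r\in\Omega$. Then $\mathcal E(T\tilde r)\ge\mathcal E(\tilde r)$, so $\tilde r$ is the identity by Lemma 5.3. Hence $r$ is the identity too, and the maximum is $0$. As $\mathcal E\ge0$, every member of $\Omega$ is a maximizer. So $\Omega$ contains only the identity.

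The $r_k$ are monotone with values in $[0,1]$, so $\sup_v|r_k(v)-v|\to0$. For $x\in\mathbb R^2$, put

$$v_x=G_*^{-1}(G(\|x\|))=\sqrt{G(\|x\|)\{2-G(\|x\|)\}}.$$

Then $r_0(v)\le\|x\|$ for $v<v_x$, and $r_0(v)\ge\|x\|$ for $v>v_x$. Since $\|\kappa^{(k)}(x)\|\in[0,1]$ is nondecreasing in $\|x\|$, it differs from $v_x$ by at most $\sup_v|r_k(v)-v|$. This is the stated uniform convergence. Finally, $v_X$ has distribution function $G_*$ and is independent of the uniform sign $S(X)$, so $v_XS(X)$ has the Archimedes law. □
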